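\documentclass[12pt]{amsart}
\usepackage{geometry,amsmath,amssymb,amsthm,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand\id{\mathbf 1}
\newcommand\cro[1]{\langle #1\rangle}
\newcommand\F{\mathcal F}
\newcommand\G{\mathcal G}
\newcommand\ff{\mathbb F}
\renewcommand\gg{\mathbb G}
\newcommand\hh{\mathbb H}
\renewcommand\P{\mathbb P}
\newcommand\E{\mathbb E}
\newcommand\R{\mathbb R}
\newcommand\cP{\mathcal P}
\newcommand\cB{\mathcal B}

\begin{document}

\title[Extropy and the least additional utility]{Extropy and the least additional utility of progressively disclosed information}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Aksamit has related the entropy of discrete information disclosed at a thin time to an insider's logarithmic utility and to the stability of martingale spaces. We study what remains when the market is incomplete. Suppose that all martingales of the reference filtration are continuous and that the information eventually becomes public. We prove an explicit lower bound for the additional utility in the most favourable market with $d$ risky assets. The Fleming--Viot filtration attains it for all $d$ at once. For a random variable added to a trivial initial $\sigma$-field, the bound is the extropy if the law is discrete and $d=1$, and it is $1+\frac12+\dots+\frac1d$ if the law has no atoms. The Fleming--Viot filtration also carries a thin time whose entropies of all orders are infinite, although all of Aksamit's stability inequalities hold. The necessity half of the stability theorem therefore needs a further hypothesis.
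\end{abstract}

\maketitle

\section{Introduction}

Meyer \cite{meyer} and Yor \cite{yor} measured by entropy the effect of adding a countable partition to a filtration $\ff$ at time zero, and Meyer asked for a progressive counterpart. Aksamit \cite{A} proposed one for a discrete mark $\xi$ disclosed at a thin time $\tau$, that is, a random time whose graph is covered by the disjoint graphs of stopping times $T_n$ \cite{thin}. With $C_n^k=\{\tau=T_n<\infty,\ \xi=k\}$ and $z^{n,k}_t=\P(C^k_n|\F_t)$, it is
\[
H_\gamma(\xi,\tau)=\sum_{n,k}\E\Big[\id_{C^k_n}\big(\log (1/z^{n,k}_{T_n})\big)^\gamma\Big],\qquad H(\xi,\tau)=H_1(\xi,\tau).
\]
Two results support this definition. By \cite[Theorem 4.1]{A}, $H(\xi,\tau)$ is the additional logarithmic utility earned after $\tau$, provided the martingales $z^{n,k}$ can be replicated by trading. By \cite[Theorem 3.2]{A}, finiteness of $H_{\gamma/2}$ is equivalent to an inequality for stochastic integrals in the enlarged filtration $\gg$. The second statement has no replication hypothesis.

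The link between entropy and utility goes back to Amendinger, Imkeller and Schweizer \cite{AIS}. Ankirchner, Dereich and Imkeller extended it to general enlargements, with upper estimates in incomplete markets \cite{ADI}, and studied the associated embeddings \cite{ADI2}. Chau, Runggaldier and Tankov \cite{CRT} gave a dual formula for a fixed incomplete market. They also found a particular market in which non-atomic information has finite value.

We look for lower bounds. A fixed market may be unrelated to the information, so we consider $aU_d(\ff,\gg)$, the supremum of the additional utility over all markets with $d$ publicly observed risky assets. For a law $\nu$, let $K_l$ be the number of distinct values among $l$ independent samples, and put
\begin{equation}\label{Ud}
U_d(\nu):=\sum_{l\ge2}\frac{\E[\min(K_l-1,d)]}{l(l-1)}.
\end{equation}
For the initial enlargement $\ff^L$ by a real random variable $L$, our results give
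\begin{equation}\label{min}
\min_{\ff,L}\ aU_d(\ff,\ff^L)=U_d(\nu).
\end{equation}
Here $\ff$ ranges over filtrations with trivial $\F_0$ and only continuous martingales, and $L$ over $\F_\infty$-measurable variables with law $\nu$. For discrete $\nu$,
\[
U_1(\nu)=-\sum_i(1-\nu_i)\log(1-\nu_i),
\]
which is the \emph{extropy} of Lad, Sanfilippo and Agr\`o \cite{LSA}. For a law on at most $d+1$ points, $U_d$ is the entropy. For a law without atoms it is $h_d:=1+\frac12+\dots+\frac1d$.

Theorem \ref{lower} is the lower bound, in the progressive setting of \cite{A}. Theorem \ref{equality} shows that the Fleming--Viot filtration attains it. Theorem \ref{stability} shows that in this filtration the inequalities of \cite[Theorem 3.2]{A} can hold with infinite entropy. This disproves the implication (a)$\Rightarrow$(b) as stated there, and leaves the converse implication untouched.

Several ingredients come from population genetics. Littler \cite{littler} computed the mean times of the successive losses of alleles in the Wright--Fisher diffusion, and his mean fixation time is twice the extropy. Identity \eqref{time} below is a form of these known formulae.\footnote{It is also known that this diffusion dissipates entropy at a rate proportional to the number of segregating alleles; see \url{https://www.psi.ox.ac.uk/research/psi_publications/1546068}.} That only finitely many types survive to a positive time is classical \cite{kingman}. Expansions of entropy in the numbers $\E[K_l]$ are used in ecology \cite{CWJ}. A different extremal property of the two-type diffusion appears in \cite{BZ}. To our knowledge, the lower bound, the extremal property \eqref{min} and the counterexample are new. The main tool is Lemma \ref{hessian}: minus the Hessian of $U_d$ is an average of Fisher information forms, each of which can be earned with $d$ assets.

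\section{Progressive enlargement and markets with $d$ assets}

\subsection{Preliminaries}

All filtrations satisfy the usual conditions. Throughout the paper we assume that
\begin{equation}\label{C}\tag{\bf C}
\text{every $\ff$-martingale is continuous.}
\end{equation}
Let $\gg\supset\ff$, and let $M$ be an $\R^d$-valued $\ff$-local martingale with $M_0=0$. We call $M$ \emph{bounded} if both $M$ and $\cro M$ are bounded. Let $L^2(M,\gg)$ be the Hilbert space of $\R^d$-valued $\gg$-predictable processes $G$ with
\[
\|G\|_M^2:=\E\int_0^\infty G^\top d\cro M\,G<\infty .
\]
A \emph{simple} process is a finite sum of terms $g\id_{(s,t]}$ with $g$ bounded and $\G_s$-measurable. For bounded $M$ these are dense in $L^2(M,\gg)$. Set
\[
u(M,\gg):=\sup_{G\text{ simple}}\Big\{\E[(G\cdot M)_\infty]-\tfrac12\|G\|_M^2\Big\},\qquad
aU_d(\ff,\gg):=\sup_{M\text{ bounded}}u(M,\gg).
\]
The expression in braces is the expected logarithm of the wealth obtained by holding proportions $G$ in assets with returns $M$. Since $u(M,\ff)=0$, the number $u(M,\gg)$ is the additional utility of the insider.

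An \emph{information drift} of $M$ is a $\gg$-predictable $\mu$ such that $M-\int d\cro M\mu$ is a $\gg$-local martingale. Its \emph{energy} is
\[
Q_t=Q^\gg_t:=\int_0^t\mu^\top d\cro M\,\mu .
\]
The next lemma collects facts that are essentially known \cite{AIS,ADI}. Those papers also show that a square-integrable public market price of risk does not change the additional utility.

\begin{lemma}\label{basic}
Let $M$ be bounded.
\begin{itemize}
\item[(a)] $u(M,\gg)<\infty$ if and only if $M$ has an information drift in $L^2(M,\gg)$. In that case $u(M,\gg)=\frac12\E[Q_\infty]$.
\item[(b)] If $\ff\subset\hh\subset\gg$ and $u(M,\gg)<\infty$, then $\|Q^\hh_\infty\|_{L^q}\le q\|Q^\gg_\infty\|_{L^q}$ for $1\le q<\infty$.
\item[(c)] Write $\gg^m\uparrow\gg$ if the $\gg^m$ increase, $\ff\subset\gg^m\subset\gg$, and $\G_s\subset\bigvee_m\G^m_t$ for $s<t$. Then $u(M,\gg^m)\uparrow u(M,\gg)$ and $aU_d(\ff,\gg^m)\uparrow aU_d(\ff,\gg)$. If $u(M,\gg)<\infty$, then also $Q^{\gg^m}_\infty\to Q^\gg_\infty$ in $L^1$.
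\end{itemize}
\end{lemma}

\begin{proof}
(a) By scaling, $2u(M,\gg)$ is the squared norm of the linear form $G\mapsto\E[(G\cdot M)_\infty]$ on simple processes. This form is represented by $\mu\in L^2(M,\gg)$ exactly when $M-\int d\cro M\mu$ is a $\gg$-martingale. A continuous local martingale with bounded bracket is a martingale, so the Riesz theorem gives the claim.

(b) By the proof of (a), $\mu^\hh$ is the orthogonal projection of $\mu^\gg$ on $L^2(M,\hh)$. Let $k\ge0$ be bounded and $\hh$-predictable. Testing against $k\mu^\hh$ and using Cauchy--Schwarz gives $\E\int k\,dQ^\hh\le\E\int k\,dQ^\gg$. With $k=q(Q^\hh)^{q-1}\id_{\{Q^\hh\le a\}}$ we obtain
\[
\E[(Q^\hh_\infty\wedge a)^q]\le q\,\E[(Q^\hh_\infty\wedge a)^{q-1}Q^\gg_\infty].
\]
Apply H\"older's inequality and let $a\to\infty$.

(c) In a simple process, replace each $g\id_{(s,t]}$ by $\E[g|\G^m_{s+\varepsilon}]\id_{(s+\varepsilon,t]}$. Let $m\to\infty$ and then $\varepsilon\to0$. Bounded convergence gives the first two limits. If $u(M,\gg)<\infty$, the $\mu^{\gg^m}$ are projections of $\mu^\gg$ whose norms tend to $\|\mu^\gg\|_M$. Hence they converge to $\mu^\gg$, and the energies converge in $L^1$.
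\end{proof}

By localisation, if $aU_d(\ff,\gg)<\infty$, then every $\R^d$-valued $\ff$-local martingale has an information drift, and $\E[Q_\infty]\le 2\,aU_d(\ff,\gg)$.

\subsection{Disclosing a partition}

A \emph{pair} $(\xi,\tau)$ consists of a thin time with exhausting sequence $(T_n)$ and a mark with values in $\{1,2,\dots\}$, such that all $C^k_n$ belong to $\F_\infty$. List the sets $C_n^k$ as $C_1,C_2,\dots$, and put $\theta_i=T_n$ if $C_i$ is the set $C^k_n$. Put also $C_0=\{\tau=\infty\}$, $\theta_0=\infty$ and $z^i_t=\P(C_i|\F_t)$. The enlarged filtration of \cite{A} is
\[
\G_t=\bigcap_{s>t}\G^0_s,\qquad \G^0_s=\F_s\vee\sigma\big(C_i\cap\{\theta_i\le s\}:i\ge1\big).
\]

Let $\cP_t$ be the partition of the index set into the singletons $\{i\}$ with $\theta_i\le t$ and one \emph{residual block} containing all other indices. Define $\cP_{t-}$ in the same way with $\theta_i<t$. For a block $B$ write $C_B=\bigcup_{i\in B}C_i$ and $z^B=\sum_{i\in B}z^i$. For a partition $\cB$ of the index set write $z_t(\cB)=(z^B_t)_{B\in\cB}$. Then
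\[
\pi_t:=z_t(\cP_t)\qquad\text{and}\qquad \pi_{t-}:=z_t(\cP_{t-})
\]
describe the public law of the insider's knowledge just after and just before $t$.

A pair is \emph{finite} if the index set can be taken finite. Let $\tau^m$ equal $\tau$ on $C_1\cup\dots\cup C_m$ and $\infty$ elsewhere. The pairs $(\xi,\tau^m)$ are finite, and their filtrations satisfy $\gg^m\uparrow\gg$. Their partitions $\cP^m_t$ arise from $\cP_t$ by moving all $i>m$ into the residual block.

Consider a finite pair and an $\R^d$-valued $\ff$-local martingale $M$. Choose a continuous adapted increasing process $A$ with respect to which all brackets of $(M,z)$ are absolutely continuous. The rows of the square root of the density matrix are predictable vectors $e_j,\sigma_i$ with
\[
d\cro{M^j,M^{j'}}=e_j\cdot e_{j'}\,dA,\qquad d\cro{M^j,z^i}=e_j\cdot\sigma_i\,dA,\qquad d\cro{z^i,z^{i'}}=\sigma_i\cdot\sigma_{i'}\,dA .
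\]
We may assume that $\sum_i\sigma_i=0$. We may also assume that $\sigma_i=0$ where $z^i=0$, since $z^i$ is absorbed at zero. Put $\sigma_B=\sum_{i\in B}\sigma_i$, and let $\Pi$ be the orthogonal projection on the span of $e_1,\dots,e_d$. We use the convention $0/0=0$.

\begin{lemma}\label{energy}
For a finite pair, $M$ has an information drift, and
\[
dQ_t=\sum_{B\in\cP_{t-}}\id_{C_B}\frac{|\Pi\sigma_B|^2}{(z^B_t)^2}\,dA_t,\qquad
\E[Q_t]=\E\int_0^t\sum_{B\in\cP_{s-}}\frac{|\Pi\sigma_B|^2}{z^B_s}\,dA_s .
\]
Moreover $\E[Q_\infty]<\infty$.
\end{lemma}

\begin{proof}
The drift is that of \cite[Theorem 2.2]{A}, and we recall the argument. By localisation let $M$ be bounded. A bounded $\G^0_s$-measurable variable has the form $g=\sum_i\id_{C_i}g_i$, where the $g_i$ are bounded, $\F_s$-measurable, and constant in $i$ on each block of $\cP_s$. The optional projection of $\id_{C_B}$ is $z^B$, so
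\[
\E[g(M_t-M_s)]=\sum_i\E\Big[g_i\int_s^td\cro{M,z^i}\Big]
=\E\Big[g\int_s^t\sum_{B\in\cP_{v-}}\id_{C_B}\frac{d\cro{M,z^B}_v}{z^B_v}\Big].
\]
By continuity in $s$ this extends to $\G_s$-measurable $g$. We therefore obtain an information drift by solving $\sum_j\mu^je_j=\Pi\sigma_B/z^B$ on $C_B$ for $B\in\cP_{t-}$. The pseudo-inverse gives a predictable solution, and both formulae follow. Finally, It\^o's formula for $(x+\varepsilon)\log(x+\varepsilon)$, with $\varepsilon\downarrow0$, gives
\[
\E\int_0^\infty\frac{|\sigma_B|^2}{z^B}\,dA=-2\,\E[z_0^B\log z_0^B]<\infty .\qedhere
\]
\end{proof}

\section{Least additional utility of a pair $(\xi,\tau)$}

\subsection{Main result}

The progressive version of \eqref{Ud} adds up the increments of $U_d$ at the disclosure times:
\begin{equation}\label{Upair}
U_d(\xi,\tau):=\sum_n\E\Big[\id_{\{T_n<\infty\}}\big(U_d(\pi_{T_n})-U_d(\pi_{T_n-})\big)\Big].
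\end{equation}
The increments are nonnegative by Lemma \ref{props}. We also define the \emph{extropy of the pair},
\[
J(\xi,\tau):=-\sum_{n,k}\E\Big[(1-z^{n,k}_{T_n})\log(1-z^{n,k}_{T_n})\Big].
\]
It should be compared with $H(\xi,\tau)=-\sum_{n,k}\E[z^{n,k}_{T_n}\log z^{n,k}_{T_n}]$.

\begin{theorem}\label{lower}
Assume \eqref{C}. Let $\tau$ be thin, let $\xi$ be discrete, and let the partition $(C^k_n)$ be $\F_\infty$-measurable. Then, for every $d\ge1$,
\begin{equation}\label{main}
aU_d(\ff,\gg)\ge U_d(\xi,\tau).
\end{equation}
Moreover,
\begin{equation}\label{JH}
aU_1(\ff,\gg)\ge J(\xi,\tau)\qquad\text{and}\qquad\sup_d\,aU_d(\ff,\gg)\ge H(\xi,\tau).
\end{equation}
\end{theorem}

\begin{corollary}\label{initial}
Assume \eqref{C} and let $\F_0$ be trivial. If $L$ is a real $\F_\infty$-measurable variable with law $\nu$, then $aU_d(\ff,\ff^L)\ge U_d(\nu)$.
\end{corollary}

\begin{proof}
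If $L$ takes finitely many values, this is \eqref{main} with $\tau=0$. In general, discretise $L$ along refining finite Borel partitions that separate the points of $\R$, and use Lemma \ref{props}(b).
\end{proof}

For discrete $\nu$, Lemma \ref{energy} and its proof, together with Lemma \ref{basic}(c), also give the known upper bound by the entropy. Under the assumptions of the corollary, the value of the best single asset thus satisfies
\[
-\sum_i(1-\nu_i)\log(1-\nu_i)\ \le\ aU_1(\ff,\ff^L)\ \le\ -\sum_i\nu_i\log\nu_i .
\]
The upper bound is attained in the filtration of a real Brownian motion. Section \ref{s:FV} shows that the lower bound is attained too.

\subsection{Proof of Theorem \ref{lower}}

In Steps 1--3 the pair is finite, with indices $0,\dots,m$. We use the polynomials $f_l$ and the quadratic forms $F_D$ and $\Phi_d$ of Lemma \ref{hessian}. Write $\Phi_d(t,\cB)$ for $\Phi_d\big(z_t(\cB),(\sigma_B(t))_{B\in\cB}\big)$.

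\emph{Step 1: an integral formula for $U_d(\xi,\tau)$.}
Let $T\le T'\le\infty$ be stopping times, and let $\cB$ be an $\F_T$-measurable partition of the index set. On each of the finitely many events that fix $\cB$, apply It\^o's formula to $f_l(z_t(\cB))$. The stochastic integrals have bounded integrands and bounded integrators, so they have mean zero. Divide by $l(l-1)$ and sum over $l$. By Lemma \ref{hessian} all second-order terms have the same sign, and
\begin{equation}\label{ito}
\E\big[U_d(z_T(\cB))-U_d(z_{T'}(\cB))\big]=\frac12\,\E\int_T^{T'}\Phi_d(t,\cB)\,dA_t .
\end{equation}

Let $T_{(1)}\le\dots\le T_{(N)}$ be the increasing rearrangement of the finitely many $T_n$ that are used, and put $T_{(N+1)}=\infty$. These stopping times are distinct where finite. The partition $\cP_{t-}$ is trivial up to $T_{(1)}$, and it equals $\cB_j:=\cP_{T_{(j)}}$ on $(T_{(j)},T_{(j+1)}]$. Since $C_i\in\F_\infty$, every $z_\infty(\cB)$ is a point mass, at which $U_d$ vanishes. Regrouping the terms of \eqref{Upair} and using \eqref{ito}, we obtain
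\begin{equation}\label{formula}
U_d(\xi,\tau)=\sum_{j=1}^N\E\big[U_d(z_{T_{(j)}}(\cB_j))-U_d(z_{T_{(j+1)}}(\cB_j))\big]
=\frac12\,\E\int_0^\infty\Phi_d(t,\cP_{t-})\,dA_t .
\end{equation}

\emph{Step 2: choice of the assets.}
The number $\Phi_d(t,\cP_{t-})$ is an average of the numbers
\[
F_D=\sum_{B\in D}\frac{|\sigma_B|^2}{z^B}+\frac{|\sum_{B\in D}\sigma_B|^2}{1-\sum_{B\in D}z^B},
\]
over families $D$ of at most $d$ blocks of $\cP_{t-}$. Let $D_t$ be the first maximiser in a fixed ordering of all families of subsets of $\{0,\dots,m\}$. It is $\ff$-predictable. Define the $\ff$-martingales
\[
M^j=\sum_B\int\id_{\{B\text{ is the $j$-th member of }D_t\}}\,dz^B_t,\qquad 1\le j\le d.
\]
For this $M$ we may take each $e_j$ to be the corresponding $\sigma_B$, or zero if $D_t$ has fewer than $j$ members. Thus $\Pi$ fixes $\sigma_B$ for $B\in D_t$. It also fixes $\sum_{B\notin D_t}\sigma_B=-\sum_{B\in D_t}\sigma_B$. Cauchy--Schwarz, applied to the blocks outside $D_t$, gives
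\begin{equation}\label{CS}
\sum_{B\in\cP_{t-}}\frac{|\Pi\sigma_B|^2}{z^B}\ \ge\ F_{D_t}\ \ge\ \Phi_d(t,\cP_{t-}).
\end{equation}
By Lemma \ref{energy} and \eqref{formula}, $\frac12\E[Q_\infty]\ge U_d(\xi,\tau)$. Localising $M$ and using Lemma \ref{basic}(a) proves \eqref{main}.

\emph{Step 3: extropy and entropy.}
Take either $d=1$ and $g(x)=-(1-x)\log(1-x)$, or $d\ge m$ and $g(x)=-x\log x$. In both cases $g$ is concave, $g(0)=g(1)=0$, and $U_d(z_t(\cB))=\sum_{B\in\cB}g(z_t^B)$ by Lemma \ref{props}(c). Insert this into the middle expression of \eqref{formula}. The terms of a disclosed singleton $\{i\}$ telescope to $\E[g(z^i_{\theta_i})]$. The terms of the residual blocks are nonnegative by conditional Jensen. Hence
\[
aU_d(\ff,\gg)\ge U_d(\xi,\tau)\ge\sum_{i=1}^m\E[g(z^i_{\theta_i})].
\]

\emph{Step 4: general pairs.}
We have $aU_d(\ff,\gg)\ge aU_d(\ff,\gg^m)\ge U_d(\xi,\tau^m)$. By Lemma \ref{props}(b), the increment at $T_n$ in the definition of $U_d(\xi,\tau^m)$ converges almost surely to the one in \eqref{Upair}. Fatou's lemma gives \eqref{main}. Applying Step 3 to $(\xi,\tau^m)$ and letting $m\to\infty$ gives \eqref{JH}. \qed

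\section{Additional utility in the Fleming--Viot filtration}\label{s:FV}

We use the following classical result; see \cite{FV} and \cite[Section 3]{EK}. On the compact space of probability measures on $[0,1]$ there is a Feller process $\rho$ with continuous paths such that, for continuous $f$ and $g$, the process $\rho_t(f)=\int f\,d\rho_t$ is a martingale and
\begin{equation}\label{FVb}
d\cro{\rho(f),\rho(g)}_t=\big(\rho_t(fg)-\rho_t(f)\rho_t(g)\big)\,dt .
\end{equation}
This is the Fleming--Viot process without mutation. Start it from Lebesgue measure, and call its augmented natural filtration $\ff$ the \emph{Fleming--Viot filtration}. By Blumenthal's law, $\F_0$ is trivial.

For continuous functions $\varphi_j$, the Feller property and path continuity show that the martingale $\E[\prod_j\varphi_j(\rho_{t_j})|\F_t]$ is continuous. Such products span a dense subspace of $L^1(\F_\infty)$, so Doob's maximal inequality gives \eqref{C}.

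By martingale convergence, $\rho_t$ has an almost sure weak limit. By \eqref{FVb}, the expected variance of $\rho_t$ is $e^{-t}/12$. The limit is therefore a point mass $\delta_\zeta$. It follows that $\rho_t=\P(\zeta\in\cdot\,|\F_t)$, and that $\zeta$ is uniform on $[0,1]$. Approximation in $L^2(dx)$ extends \eqref{FVb} to bounded Borel functions. For a partition into events $C_i\in\sigma(\zeta)$ we thus have
\begin{equation}\label{WF}
d\cro{z^i,z^j}_t=z^i_t(\delta_{ij}-z^j_t)\,dt .
\end{equation}
The masses of any disjoint blocks satisfy the same relation.

\begin{theorem}\label{equality}
Let $\ff$ be the Fleming--Viot filtration and let $d\ge1$.
\begin{itemize}
\item[(a)] If all the sets $C^k_n$ of a pair $(\xi,\tau)$ belong to $\sigma(\zeta)$, then $aU_d(\ff,\gg)=U_d(\xi,\tau)$.
\item[(b)] If $L$ is a real Borel function of $\zeta$ with law $\nu$, then $aU_d(\ff,\ff^L)=U_d(\nu)$. In particular $aU_d(\ff,\ff^\zeta)=h_d$.
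\end{itemize}
\end{theorem}

Part (a) covers every countable Borel partition of $[0,1]$ with any deterministic schedule of disclosure. Every law on $\R$ is the law of a function of $\zeta$, so part (b) and Corollary \ref{initial} prove \eqref{min}.

\begin{proof}
Put $\psi(k)=\min(k-1,d)$. Let $N_t(\cB)$ be the number of blocks $B\in\cB$ with $z_t^B>0$.

\emph{Step 1: finite pairs.}
Let $M$ be any $\R^d$-valued $\ff$-local martingale. Take $A_t=t+\operatorname{tr}\cro M_t$ and write $dt=a_t\,dA_t$. Consider the vectors $\sigma_B/\sqrt{z^B}$, for the blocks $B\in\cP_{t-}$ of positive mass. By \eqref{WF} their Gram matrix is $a_t(I-ww^\top)$, where $w=(\sqrt{z^B})_B$ is a unit vector. The operator $\Gamma=\sum_B\sigma_B\sigma_B^\top/z^B$ has the same nonzero eigenvalues as this matrix. It is therefore $a_t$ times an orthogonal projection of rank $N_t(\cP_{t-})-1$. Since $\Pi$ has rank at most $d$,
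\[
\sum_B\frac{|\Pi\sigma_B|^2}{z^B}=\operatorname{tr}(\Pi\Gamma)\le a_t\,\psi(N_t(\cP_{t-})).
\]
Lemma \ref{energy} now gives
\begin{equation}\label{rate}
\E[Q_t]\le\E\int_0^t\psi(N_s(\cP_{s-}))\,ds,\qquad 0\le t\le\infty .
\end{equation}
On the other hand, with $A_t=t$, the last assertion of Lemma \ref{hessian} says that $\Phi_d(t,\cB)=\psi(N_t(\cB))$. Combining \eqref{rate}, \eqref{formula} and \eqref{main}, we get
\begin{equation}\label{exact}
aU_d(\ff,\gg)=\frac12\,\E\int_0^\infty\psi(N_s(\cP_{s-}))\,ds=U_d(\xi,\tau).
\end{equation}
This proves (a) for finite pairs. Part (b) follows by discretising $L$ and using Lemmas \ref{basic}(c) and \ref{props}(b).

\emph{Step 2: the number of surviving blocks.}
Still for a finite index set, \eqref{ito} with $T'=\infty$ reads
\begin{equation}\label{time}
\E[U_d(z_T(\cB))]=\frac12\,\E\int_T^\infty\psi(N_s(\cB))\,ds .
\end{equation}
Take $T=0$, $d=k$ and $\cB$ deterministic. The left side is at most $h_k$, and $N_s(\cB)$ is nonincreasing in $s$. Hence, for every finite $\sigma(\zeta)$-measurable partition,
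\begin{equation}\label{count}
\P(N_s(\cB)>k)\le\frac{2h_k}{ks},\qquad s>0,\ k\ge1 .
\end{equation}
The bound does not depend on the partition. So, for a countable partition and a fixed $s>0$, almost surely only finitely many $z^i_s$ are positive.

\emph{Step 3: general pairs.}
Apply the previous steps to $(\xi,\tau^m)$ and let $m\to\infty$. By monotone convergence and Lemma \ref{basic}(c), the first equality in \eqref{exact} holds for $(\xi,\tau)$. By monotone convergence and Lemma \ref{props}(b), \eqref{time} holds for $T=T_n$ and $\cB=\cP_{T_n}$ or $\cP_{T_n-}$, with finite values. Therefore
\[
U_d(\xi,\tau)=\frac12\,\E\int_0^\infty\sum_{n:\,T_n<s}\big[\psi(N_s(\cP_{T_n}))-\psi(N_s(\cP_{T_n-}))\big]\,ds .
\]
For fixed $s>0$, the map $t\mapsto N_s(\cP_t)$ starts from $N_s(\cP_{0-})=1$. It changes only at the finitely many times $\theta_i$ with $z^i_s>0$. The inner sum thus telescopes to $\psi(N_s(\cP_{s-}))$, which proves (a).
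\end{proof}

\begin{remark}
(a) The covariance \eqref{WF} is the only extremal one, up to its clock. Indeed, let $\ff$ be any filtration satisfying \eqref{C}, let $\tau=0$, let $\xi$ take finitely many values, and suppose that $aU_1(\ff,\gg)=U_1(\xi,0)$. Let $\Pi_i$ be the projection on $\sigma_i$. In Step 2 of the proof of Theorem \ref{lower}, select instead the index $i$ that maximises $\sum_j|\Pi_i\sigma_j|^2/z^j$. Since $\Phi_1=\sum_iz^iF_{\{i\}}$, the Cauchy--Schwarz inequality in \eqref{CS} must be an equality, $\P\otimes dA$-almost everywhere, for every $i$ with $0<z^i<1$. This means that $\Pi_i\sigma_j=-z^j\sigma_i/(1-z^i)$ for $j\ne i$. By symmetry of $\sigma_i\cdot\sigma_j$, the ratio $\lambda=|\sigma_i|^2/(z^i(1-z^i))$ does not depend on such $i$. Hence $d\cro{z^i,z^j}=z^i(\delta_{ij}-z^j)\lambda\,dA$.

(b) By \eqref{count} for dyadic partitions, $\rho_t$ has finite support for $t>0$. So the conditional law of $\zeta$ is singular with respect to its law, and Jacod's absolute continuity condition fails at every positive time. Nevertheless, knowing $\zeta$ is worth at most $1$ in every one-asset market. This includes the asset with price $\E[\zeta|\F_t]$, whose terminal value the insider knows exactly.
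\end{remark}

\section{Stability of martingale spaces with infinite entropy}

For a continuous $\gg$-semimartingale with canonical decomposition $X=\widehat X+V$, put
\[
\|X\|_{S^r(\gg)}=\big\|\cro X_\infty^{1/2}\big\|_{L^r}+\Big\|\int_0^\infty|dV|\Big\|_{L^r}.
\]
Let $\frac1r=\frac1p+\frac1\gamma$. Condition (a) of \cite[Theorem 3.2]{A} asks that
\begin{equation}\label{condA}
\|X\|_{S^r(\gg)}\le C_{p,r}\big\|\cro X_\infty^{1/2}\big\|_{L^p}
\end{equation}
for all $X=\int G\,dY$, where $Y$ is a real $\ff$-local martingale and $G$ is $\gg$-predictable. Condition (b) there is $H_{\gamma/2}(\xi,\tau)<\infty$.

\begin{theorem}\label{stability}
Let $\ff$ be the Fleming--Viot filtration.
\begin{itemize}
\item[(a)] Let $\ff\subset\gg\subset\ff^\zeta$. Then every $\ff$-local martingale is a $\gg$-semimartingale. Let $1\le r<p\le\infty$, let $M$ be an $\R^d$-valued $\ff$-local martingale, and let $G$ be $\gg$-predictable with $\int_0^\infty G^\top d\cro MG<\infty$. Then $X=G\cdot M$ satisfies
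\[
\|X\|_{S^r(\gg)}\le C_{p,r}\sqrt{1+\log d}\;\big\|\cro X_\infty^{1/2}\big\|_{L^p},
\]
where $C_{p,r}$ depends only on $p$ and $r$.
\item[(b)] There is an $\F_\infty$-measurable thin time $\tau$ with values in $(0,1]$ such that, for the constant mark $\xi=1$, inequality \eqref{condA} holds for all $1\le r<p\le\infty$, while $H_\gamma(\xi,\tau)=\infty$ for every $\gamma>0$.
\end{itemize}
\end{theorem}

\begin{proof}
\emph{Step 1: a tail bound for the energy.}
Let $M$ be bounded, and let $\gg$ be the initial enlargement by a finite partition into events $C_i\in\sigma(\zeta)$. Fix $\delta>0$. By \eqref{rate}, $\E[Q_\delta]\le\delta d$. By Lemma \ref{energy},
\[
Q_\infty-Q_\delta\le W:=\sum_i\id_{C_i}\int_\delta^\infty\frac{d\cro{z^i}_t}{(z^i_t)^2}.
\]
Let $\beta_\varepsilon=\inf\{t\ge\delta:z^i_t\le\varepsilon\}$. By It\^o's formula, the process
\[
\sqrt{z^i_t}\,\exp\Big(\frac18\int_\delta^t\frac{d\cro{z^i}_s}{(z^i_s)^2}\Big),\qquad t\ge\delta,
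\]
stopped at $\beta_\varepsilon$, is a nonnegative $\ff$-local martingale. On $C_i$ we have $z^i_\infty=1$ and $\inf_tz^i_t>0$. The supermartingale inequality, with $\varepsilon\downarrow0$, gives $\E[\id_{C_i}e^{W/8}]\le\E[(z^i_\delta)^{1/2}]$.

Let $N_\delta$ be the number of positive $z^i_\delta$. Summing over $i$, and using Cauchy--Schwarz and \eqref{count}, we find
\[
\E[e^{W/8}]\le\E\big[\sqrt{N_\delta}\,\big]\le1+\sum_{k\ge1}\frac{\P(N_\delta>k)}{2\sqrt k}\le1+\frac c\delta,\qquad c:=\sum_{k\ge1}\frac{h_k}{k^{3/2}}<\infty .
\]
For $x\ge0$ choose $\delta=e^{-x/16}$. Markov's inequality yields
\[
\P(Q_\infty>1+x)\le\delta d+e^{-x/8}\Big(1+\frac c\delta\Big)\le(d+1+c)\,e^{-x/16}.
\]
So $Q_\infty$ is stochastically dominated by $1+16\log(d+1+c)$ plus an exponential variable of mean $16$. In particular
\begin{equation}\label{moments}
\|Q_\infty\|_{L^q}\le C_q(1+\log d),\qquad 1\le q<\infty .
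\end{equation}

\emph{Step 2: proof of (a).}
By Theorem \ref{equality}, $u(M,\ff^\zeta)\le h_d$. Apply Step 1 to dyadic partitions. Lemma \ref{basic}(c) and Fatou's lemma give \eqref{moments} for $\ff^\zeta$. Lemma \ref{basic}(b) gives it for every intermediate $\gg$, with $qC_q$ in place of $C_q$. By localisation, every $\R^d$-valued $\ff$-local martingale has an information drift in $\gg$ satisfying the same bound. In particular it is a $\gg$-semimartingale.

The finite variation part of $X$ is $V=\int G^\top d\cro M\mu$. The Kunita--Watanabe inequality gives $\int_0^\infty|dV|\le\cro X_\infty^{1/2}Q_\infty^{1/2}$, which also shows that $X$ is well defined. H\"older's inequality and \eqref{moments} with $q=\max(1,\gamma/2)$ complete the proof of (a).

\emph{Step 3: proof of (b).}
Partition $\Omega$ into events $C_i\in\sigma(\zeta)$, $i\ge3$, with probabilities $\nu_i$ proportional to $1/(i\log i\,(\log\log i)^2)$. Each $z^i$ is continuous and starts from $\nu_i$. We can therefore choose $1\ge t_3>t_4>\dots>0$ such that
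\[
\P\big(C_i\cap\{z^i_{t_i}\le2\nu_i\}\big)\ge\nu_i/2 .
\]
Put $\tau=t_i$ on $C_i$. This time is thin, with exhausting sequence $(t_i)$. Its enlarged filtration lies in $\ff^\zeta$, so (a) with $d=1$ gives \eqref{condA}. For large $i$ we have $2\nu_i\le1/i$. Hence, for some $i_0$ and every $\gamma>0$,
\[
H_\gamma(1,\tau)\ge\frac12\sum_{i\ge i_0}\nu_i(\log i)^\gamma=\infty .\qedhere
\]
\end{proof}

\begin{remark}
(a) The proof in \cite{A} passes from \eqref{condA} to a moment bound for the bracket of a martingale built from all the $z^{n,k}$. An integral against one martingale $Y$ detects only the projection $\Pi$ of Lemma \ref{energy}. This is the step that fails in our example.

(b) For $(p,r)=(2,1)$, Theorem \ref{lower} shows what is true in general. Assume \eqref{C}, take any pair, and let $\kappa_d$ be the best constant in \eqref{condA} for integrals against $\R^d$-valued $\ff$-local martingales. For bounded $M$ and simple $G$ we have $\E[(G\cdot M)_\infty]\le\kappa_d\|G\|_M$. Hence
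\[
\kappa_d^2\ge2\,aU_d(\ff,\gg)\ge2\,U_d(\xi,\tau).
\]
For $\tau=0$, trivial $\F_0$ and $\xi$ uniform on many points, the right side approaches $2h_d$. So the factor $\sqrt{1+\log d}$ in Theorem \ref{stability} has the optimal order for these exponents.

(c) For the same exponents, \eqref{JH} shows that $\sup_d\kappa_d<\infty$ forces $H(\xi,\tau)<\infty$. Suppose that $m$ orthogonal local martingales have the representation property in $\ff$. Then every integral $X$ splits into $m$ scalar integrals with brackets at most $\cro X$, so $\kappa_d\le m\kappa_1$. In such a filtration the scalar inequality \eqref{condA} with $(p,r)=(2,1)$ does imply finite entropy. The example of Theorem \ref{stability}(b) therefore needs infinitely many sources of noise.
\end{remark}

\appendix
\section{Auxiliary lemmas}

\begin{lemma}\label{props}
\begin{itemize}
\item[(a)] We have $0\le U_d(\nu)\le h_d$. The value is $0$ for a point mass and $h_d$ for a law without atoms.
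\item[(b)] Merging values does not increase $U_d$. If $\nu^m$ are the images of $\nu$ under refining countable measurable partitions that eventually separate any two points, then $U_d(\nu^m)\uparrow U_d(\nu)$.
\item[(c)] For discrete $\nu$, $U_1(\nu)=-\sum_i(1-\nu_i)\log(1-\nu_i)$. If $\nu$ is carried by at most $d+1$ points, then $U_d(\nu)=-\sum_i\nu_i\log\nu_i$.
\end{itemize}
\end{lemma}

\begin{proof}
For (a), note that $1\le K_l\le l$ and
\[
\sum_{l\ge2}\frac{\min(l-1,d)}{l(l-1)}=\sum_{l=2}^{d+1}\frac1l+\frac d{d+1}=h_d .
\]
For (b), use the same samples for all the laws. The number of occupied cells increases to $K_l$, and monotone convergence applies. For (c), use
\[
\E[\min(K_l-1,1)]=1-\sum_i\nu_i^l,\qquad \E[K_l-1]=\sum_i\big(1-\nu_i-(1-\nu_i)^l\big),
\]
together with $\sum_{l\ge2}y^l/(l(l-1))=y+(1-y)\log(1-y)$ for $0\le y\le1$.
\end{proof}

Let $x=(x_i)$ be a probability vector on a finite set. Let $v=(v_i)$ be vectors in a Euclidean space with $\sum_iv_i=0$, and with $v_i=0$ whenever $x_i=0$. For a set $D$ of indices write $x_D=\sum_{i\in D}x_i$, $v_D=\sum_{i\in D}v_i$ and
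\[
F_D(x,v):=\sum_{i\in D}\frac{|v_i|^2}{x_i}+\frac{|v_D|^2}{1-x_D}.
\]
This is the Fisher information form of the law obtained by merging all points outside $D$.

Let $\eta_1,\eta_2,\dots$ be independent with law $x$. Let $\mathbf D$ be the set of the first $d$ distinct values in this sequence, or the whole support if it has fewer than $d$ points. Put
\[
\Phi_d(x,v):=\E[F_{\mathbf D}(x,v)].
\]
Finally, with $\psi(k)=\min(k-1,d)$ for $k\ge0$, define the polynomials
\[
f_l(x):=\sum_{i_1,\dots,i_l}\psi\big(|\{i_1,\dots,i_l\}|\big)\,x_{i_1}\cdots x_{i_l},\qquad\text{so that}\qquad U_d(x)=\sum_{l\ge2}\frac{f_l(x)}{l(l-1)} .
\]

\begin{lemma}\label{hessian}
The numbers
\[
q_l:=-\frac1{l(l-1)}\sum_{i,j}\partial_i\partial_jf_l(x)\,v_i\cdot v_j,\qquad l\ge2,
\]
are nonnegative, and $\sum_{l\ge2}q_l=\Phi_d(x,v)$. If $v_i\cdot v_j=x_i(\delta_{ij}-x_j)$ and $x$ has $N$ positive entries, then $\Phi_d(x,v)=\psi(N)$.
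\end{lemma}

\begin{proof}
Let $R_n=\{\eta_1,\dots,\eta_n\}$, with $R_0=\emptyset$. Differentiation gives
\[
\partial_i\partial_jf_l(x)=l(l-1)\,\E\big[\psi(|R_{l-2}\cup\{i,j\}|)\big].
\]
Fix a set $R$ with $k$ elements. Put $u_i=\id_{\{i\notin R\}}$ and
\[
a=\psi(k+1)-\psi(k)=\id_{\{k\le d\}},\qquad b=\psi(k+2)-\psi(k+1)=\id_{\{k<d\}}.
\]
Checking the cases $i=j$ and $i\ne j$ shows that
\[
\psi(|R\cup\{i,j\}|)=\psi(k)+a(u_i+u_j)-(a-b)u_iu_j-b\,u_i\delta_{ij}.
\]
Multiply by $v_i\cdot v_j$ and sum over $i,j$. The first two terms contribute nothing because $\sum_iv_i=0$. For the same reason $\sum_iu_iv_i=-v_R$. Hence
\[
q_{n+2}=\E\Big[\id_{\{|R_n|<d\}}\sum_{i\notin R_n}|v_i|^2+\id_{\{|R_n|=d\}}|v_{R_n}|^2\Big]\ge0 .
\]

We sum the two terms separately over $n\ge0$. The event $\{i\in\mathbf D\}$ is the disjoint union of the events $\{|R_n|<d,\ i\notin R_n,\ \eta_{n+1}=i\}$. So
\[
\P(i\in\mathbf D)=x_i\sum_{n\ge0}\P(|R_n|<d,\ i\notin R_n),
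\]
and the first term sums to $\E[\sum_{i\in\mathbf D}|v_i|^2/x_i]$.

If the support has more than $d$ points, then $|R_n|=d$ means $R_n=\mathbf D$. Given $\mathbf D$, the number of such $n$ is geometric with mean $1/(1-x_{\mathbf D})$. The second term therefore sums to $\E[|v_{\mathbf D}|^2/(1-x_{\mathbf D})]$. If the support has at most $d$ points, the second term and $v_{\mathbf D}$ both vanish. This proves that $\sum_lq_l=\Phi_d(x,v)$.

Now let $v_i\cdot v_j=x_i(\delta_{ij}-x_j)$. Then $|v_D|^2=x_D(1-x_D)$, and for $D$ inside the support,
\[
F_D(x,v)=|D|-x_D+x_D\id_{\{x_D<1\}}.
\]
For $D=\mathbf D$ this equals $d$ if $N>d$, and $N-1$ otherwise.
\end{proof}

\end{document}
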